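# A Short Proof of Linear Convergence of the Weighted ADMM for Smooth Strongly Convex Consensus Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ling, Liu, Shi and Tian showed that the weighted alternating direction method of multipliers (ADMM) converges linearly, at an explicit speed, when the local objective functions are strongly convex with Lipschitz continuous gradients and the weight matrices satisfy semidefiniteness and null space conditions. We give a short, self-contained proof of this theorem with the same assumptions and constants. The usual argument combines a descent inequality with a separate bound on the dual error. We replace both by one identity that holds for every candidate speed. Substituting the hypotheses into it leaves a perfect square. At speed zero, the identity gives convergence for convex differentiable objectives whenever a solution exists. The proof also works under a weaker condition on the weights, which on star graphs improves the speed guaranteed by the theorem by a factor proportional to the network size.**

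***Index Terms*—Alternating direction method of multipliers (ADMM), consensus optimization, decentralized network, linear convergence, energy identity.**

## I. Introduction

Many estimation, learning and control tasks are carried out by networked devices that keep their data locally and talk only to their neighbors. A standard model asks $n\ge2$ nodes to agree on a solution of

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x), \tag{1}$$

where $f_i:\mathbb R^p\to\mathbb R$ is known only to node $i$.

The weighted ADMM of Ling, Liu, Shi and Tian [1] solves (1) using adjustable weights on the nodes and arcs. Their main result, [1, Theorem 2], bounds its linear rate in terms of these weights when every $f_i$ is strongly convex and has a Lipschitz continuous gradient. This paper gives a simpler proof of that result.

### A. Related Works

The closest works are [1] and the analysis of the conventional decentralized ADMM by Shi et al. [2], which parallels the centralized analysis of Deng and Yin [3]. Their proofs have two stages. The first shows that a squared distance to the solution decreases by certain residual terms. The second bounds the distance by those terms, which requires isolating the dual error in the optimality condition and estimating its squared norm. Maros and Jaldén [4] follow this plan when only the sum of the objectives is strongly convex. Alghunaim, Yuan and Sayed [5] give a concise proof for primal-dual gradient methods by squaring and adding the two error recursions. It treats explicit updates with restricted stepsizes and does not cover the theorem of [1].

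Other analyses aim at different or sharper rates. Makhdoumi and Ozdaglar [6] study the dependence on the network and the condition number. Giselsson and Boyd [7] obtain tight rates through Douglas–Rachford splitting, and Ma, Li and Giannakis [8] use that splitting for a weighted hybrid ADMM. Asymptotic rates are computed spectrally in [9], [10].

Our proof borrows a classical device from the study of damped wave equations: multiply the equation by the velocity plus a small multiple of the displacement. See, for instance, the perturbed energies of Haraux and Zuazua [11]. Qu and Li [12] use a related cross term in a Lyapunov function for primal-dual dynamics. Here the device is applied within a single iteration, and the Lyapunov function of [1] is left unchanged. The displacement is essentially the running sum of the primal errors; such sums are used in [6], [13]. Certifying ADMM rates by nonnegative quadratic forms is the approach of [14].

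### B. Our Contributions and Paper Organization

Our contribution is the identity in Lemma 1 and the resulting proof of [1, Theorem 2], in which the second stage described above is no longer needed. No result from the literature is invoked.

Section II recalls the algorithm. Section III proves the identity and states the two convergence theorems of [1]. Section IV records the weaker condition that our proof uses and compares the proof with earlier ones. Section V concludes, and the appendices derive the theorems from the identity. The proof of the main theorem consists of Lemma 1, its consequence (8), and Appendix B.

### C. Notations

We write $\langle M,N\rangle=\operatorname{tr}(M^TN)$ and $\|M\|$ for the Frobenius norm. For $G\succeq0$, we set $\|M\|_G^2=\langle M,GM\rangle$, and $\sigma_{\max}(G)$ and $\tilde\sigma_{\min}(G)$ are its largest and smallest nonzero eigenvalues. The vector $e\in\mathbb R^n$ has all entries equal to one, and

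$$e^\perp=\{M\in\mathbb R^{n\times p}: e^TM=0\}.$$

## II. Algorithm Description

### A. Problem Statement

The nodes are the vertices of an undirected graph. Node $i$ stores vectors $x_i,\lambda_i\in\mathbb R^p$, which form the $i$-th rows of $X,\Lambda\in\mathbb R^{n\times p}$. Put $f(X)=\sum_i f_i(x_i)$.

The weights consist of a diagonal matrix $D\succ0$ and a symmetric matrix $A$ whose off-diagonal entries vanish outside the edges of the graph. We abbreviate

$$S=D+A,\qquad W=D-A,\qquad\text{so that}\qquad S+W=2D.$$

### B. Weighted ADMM

The iteration of [1] is

$$\begin{aligned}X^{k+1}&=\arg\min_X\ f(X)+\langle X,\Lambda^k-SX^k\rangle+\langle X,DX\rangle,\\ \Lambda^{k+1}&=\Lambda^k+WX^{k+1}.\end{aligned}\tag{2}$$

For convex differentiable $f$, the minimizer exists and is unique because $D\succ0$. Since $2D=S+W$, its optimality condition reads

$$\nabla f(X^{k+1})+\Lambda^{k+1}=S(X^k-X^{k+1}).\tag{3}$$

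The conventional ADMM is obtained when $D$ and $A$ are the degree and adjacency matrices multiplied by a common penalty factor.

## III. Convergence and Linear Rate of Convergence

### A. Assumptions and Supporting Lemma

The following hypotheses are those of [1].

**Assumption 1 (Weights and initialization):** $S\succeq0$, $W\succeq0$, $\operatorname{Null}(W)=\operatorname{Span}(e)$, and $\Lambda^0\in e^\perp$.

The matrix $S$ may be singular, and $X^0$ is arbitrary. The choice $X^0=\Lambda^0=0$ of [1] is included.

**Assumption 2 (Solution existence):** Problem (1) has a minimizer.

**Assumption 3 (Convexity and differentiability):** Each $f_i$ is convex and of class $C^1$.

**Assumption 4 (Smoothness and strong convexity):** Each $f_i$ is $\mu_i$-strongly convex with $\mu_i>0$, and $\nabla f_i$ is $L_i$-Lipschitz.

Put $P=\operatorname{diag}(L_i^2)$, $Q=\operatorname{diag}(\mu_i)$, $L=\max_iL_i$ and $\mu=\min_i\mu_i$.

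Under Assumption 1, $\sqrt W$ has range $e^\perp$ and is a bijection of $e^\perp$. Every $\Lambda^k$ lies in $e^\perp$, so there is a unique $Y^k\in e^\perp$ with $\Lambda^k=\sqrt WY^k$. It satisfies

$$Y^{k+1}=Y^k+\sqrt WX^{k+1}.\tag{4}$$

If $x^*$ solves (1) and $X^*=e(x^*)^T$, then $\nabla f(X^*)\in e^\perp$. Hence there is a unique $Y^*\in e^\perp$ with $\sqrt WY^*=-\nabla f(X^*)$. We call $(X^*,Y^*)$ an *optimal pair*, and define the energy

$$E_k=\|X^k-X^*\|_S^2+\|Y^k-Y^*\|^2.\tag{5}$$

This is the quantity written $\|Z^k-Z^*\|_G^2$ in [1].

For a fixed $k\ge0$, define four $n\times p$ matrices by

$$\begin{aligned}r&=X^{k+1}-X^*,& g&=\nabla f(X^{k+1})-\nabla f(X^*),\\ u&=X^k-X^{k+1},& \sqrt Wv&=Y^{k+1}-Y^*,\quad v\in e^\perp.\end{aligned}\tag{6}$$

**Lemma 1 (Energy identity):** Under Assumptions 1–3, for every optimal pair and every real $\delta$, with $H=W-\delta S$,

$$E_k-(1+\delta)E_{k+1}=\|u-\delta v\|_S^2+2\langle r+\delta v,g\rangle+\langle r,Hr\rangle+\delta\langle v,Hv\rangle.\tag{7}$$

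*Proof:* By (4) and $\sqrt WX^*=0$,

$$E_k=\|r+u\|_S^2+\|v-r\|_W^2,\qquad E_{k+1}=\|r\|_S^2+\|v\|_W^2.$$

Expanding the squares shows that

$$\begin{aligned}\|r+u\|_S^2-(1+\delta)\|r\|_S^2&=\|u-\delta v\|_S^2+2\langle r+\delta v,Su\rangle-\delta\big(\|r\|_S^2+\delta\|v\|_S^2\big),\\ \|v-r\|_W^2-(1+\delta)\|v\|_W^2&=-2\langle r+\delta v,Wv\rangle+\big(\|r\|_W^2+\delta\|v\|_W^2\big).\end{aligned}$$

Since $Wv=\Lambda^{k+1}+\nabla f(X^*)$, equation (3) says that $Su-Wv=g$. Adding the two lines gives (7). ∎

Convexity gives $\langle r,g\rangle\ge0$. The case $\delta=0$, together with $E_{k+1}\ge\|r\|_S^2$, therefore yields

$$E_k\ \ge\ E_{k+1}+\|u\|_S^2+\|r\|_W^2\ \ge\ 2\|r\|_D^2.\tag{8}$$

To see where (7) comes from, regard $v$ as a displacement, $r$ as its velocity and $-u$ as its acceleration. Then $Su-Wv=g$ is an implicit Euler step for the damped system $S\ddot v+g(\dot v)+Wv=0$. The identity is this equation multiplied by $r+\delta v$.

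### B. Convergence

**Theorem 1 ([1, Theorem 1]):** Under Assumptions 1–3, the sequence $(X^k,Y^k)$ converges to an optimal pair.

*Proof:* See Appendix A. ∎

### C. Linear Convergence Rate

Under Assumption 4 the optimal pair is unique. The next result is the main theorem, and its proof does not depend on Theorem 1.

**Theorem 2 ([1, Theorem 2]):** Let Assumptions 1–4 hold. Suppose that $\delta>0$ and $\theta>1$ satisfy

$$\frac{\delta\theta\,\sigma_{\max}(D+A)}{\tilde\sigma_{\min}(D-A)}\le1\tag{9}$$

and

$$2Q+(D-A)-\delta(D+A)\succeq\frac{\delta\theta}{(\theta-1)\,\tilde\sigma_{\min}(D-A)}\,P.\tag{10}$$

Then, for all $k\ge0$,

$$E_k\ge(1+\delta)E_{k+1}.\tag{11}$$

Thus $E_k$ tends to zero Q-linearly. Moreover, $(X^k,Y^k)$ tends to $(X^*,Y^*)$ R-linearly, with

$$\max\Big\{\|Y^k-Y^*\|^2,\ \|X^k-X^*\|_{D+A}^2,\ 2\|X^{k+1}-X^*\|_D^2\Big\}\le\frac{E_0}{(1+\delta)^k}.\tag{12}$$

*Proof:* See Appendix B. ∎

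Since $D\succ0$, the last term in the maximum controls the whole primal error even when $D+A$ is singular. An admissible $\delta>0$ always exists, as the following corollary shows.

**Corollary 1 ([1, Corollary 1]):** Under Assumptions 1–4, the bounds (11) and (12) hold whenever $\theta>1$ and

$$0<\delta\le\min\left\{\frac{\tilde\sigma_{\min}(W)}{\theta\,\sigma_{\max}(S)},\ \frac{2\mu}{\sigma_{\max}(S)+\frac{\theta L^2}{(\theta-1)\tilde\sigma_{\min}(W)}}\right\}.$$

*Proof:* The first bound is (9). The second implies (10), because $Q\succeq\mu I$, $W\succeq0$, $S\preceq\sigma_{\max}(S)I$ and $P\preceq L^2I$. ∎

## IV. Consequences of the Proof

Nothing in this section is needed for Theorems 1 and 2.

### A. A Weaker Condition on the Weights

Apart from a nonnegative term, the right-hand side of (7) involves the weights only through $H$. The spectra of $S$ and $W$ therefore need not be bounded separately.

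**Corollary 2:** Let Assumptions 1–4 hold, let $\delta>0$, and put $H=W-\delta S$. Then (11) and (12) hold if, for some $c>0$,

$$\langle z,Hz\rangle\ge c\|z\|^2\quad\text{for all }z\in e^\perp,\qquad\text{and}\qquad 2Q+H\succeq\frac\delta cP.\tag{13}$$

*Proof:* Appendix B uses (9) and (10) only to obtain (13). ∎

For example, take a star with $n\ge3$ nodes and center $1$, and let $D$ and $A$ be its degree and adjacency matrices. Then $\tilde\sigma_{\min}(W)=1$ and $\sigma_{\max}(S)=n$, so (9) forces $\delta<1/n$. In contrast, (13) holds for every $n$ with

$$c=\frac12,\qquad\delta=\frac{\mu}{4+L^2}\le\frac14.$$

Indeed, let $z$ have rows $z_i$. If $z\in e^\perp$, then $\langle z,Az\rangle=-2\|z_1\|^2\le0$, so

$$\langle z,Hz\rangle\ge(1-\delta)\|z\|_D^2\ge\tfrac12\|z\|^2.$$

For arbitrary $z$, summing $\|z_1+z_i\|^2\le2\|z_1-z_i\|^2+8\|z_i\|^2$ over $i\ge2$ gives $S\preceq2W+8I$. Hence

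$$2Q+H\succeq(2\mu-8\delta)I=2\delta L^2I\succeq\frac\delta cP.$$

For fixed $\mu$ and $L$, this improves the guarantee of Theorem 2 by a factor of order $n$. We do not claim an improvement over the specialized bounds in [6]–[10].

### B. Discussions

The proof in [1, Appendix B] first derives a descent inequality, which corresponds to the case $\delta=0$ of Lemma 1. It then takes five further steps:

1. It reduces the claim to an upper bound on the dual error.
2. It isolates that error in the optimality condition and takes squared norms.
3. It splits the result by Young's inequality with parameter $\theta$.
4. It converts the resulting seminorms, one of them weighted by $S^2$, back to those in the energy.
5. It compares coefficients with the required bound.

The proofs in [2] and [4] have the same structure. The original proof also refers back to the convex case to pass from the $S$-seminorm to convergence of $X^k$.

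In the present proof, the expansion that gives the descent inequality is carried out with $\delta$ left free. Each of the four remaining hypotheses, namely (9), (10), strong convexity and Lipschitz continuity, is then substituted once. The perfect square that remains takes the place of Young's inequality. There is no intermediate error bound, the optimality condition is never squared, and $S^2$ does not occur. The parameter $\theta$ only names the constant $c$ in (13). Convergence of $X^k$ in norm follows from the same identity through (8). In these respects the argument is simpler than the earlier proofs known to us.

## V. Conclusion

For strongly convex objectives with Lipschitz continuous gradients, and weights and initialization as in Assumption 1, the linear rate of the weighted ADMM follows from one energy identity and one perfect square. The argument retains the node-dependent constants of [1] and allows $D+A$ to be singular. It also isolates the weaker condition (13), whose use in choosing the weights is a natural topic for further work.

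## Appendix A: Proof of Theorem 1

*Proof:* We use the standard cluster point argument, as in [15]. Fix an optimal pair. By (8), $E_k$ is nonincreasing, so it converges and $(X^k,Y^k)$ is bounded. Since $E_k-E_{k+1}\to0$, (8) also gives $S(X^k-X^{k+1})\to0$ and $WX^k\to0$.

Let $(\hat X,\hat Y)$ be a cluster point. Passing to the limit in (3) along a subsequence gives

$$\nabla f(\hat X)+\sqrt W\hat Y=0,\qquad W\hat X=0,\qquad\hat Y\in e^\perp.$$

Thus $\hat X=e\hat x^T$ with $\sum_i\nabla f_i(\hat x)=0$, so $(\hat X,\hat Y)$ is an optimal pair. The energy defined by this pair is nonincreasing and tends to zero along a subsequence, hence tends to zero. Now (5) gives $Y^k\to\hat Y$, and (8) gives $X^k\to\hat X$. ∎

## Appendix B: Proof of Theorem 2

*Proof:* Put $H=W-\delta S$ and $c=(1-1/\theta)\,\tilde\sigma_{\min}(W)>0$. Since $v\in e^\perp$, condition (9) gives

$$\langle v,Hv\rangle\ge\big(\tilde\sigma_{\min}(W)-\delta\sigma_{\max}(S)\big)\|v\|^2\ge c\|v\|^2.$$

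Condition (10) reads $2Q+H\succeq(\delta/c)P$. Strong convexity, this condition and Lipschitz continuity give, in that order,

$$2\langle r,g\rangle+\langle r,Hr\rangle\ge\langle r,(2Q+H)r\rangle\ge\frac\delta c\|r\|_P^2\ge\frac\delta c\|g\|^2.$$

Substituting both bounds into (7) and dropping $\|u-\delta v\|_S^2\ge0$, we obtain

$$E_k-(1+\delta)E_{k+1}\ \ge\ \frac\delta c\|g\|^2+2\delta\langle v,g\rangle+\delta c\|v\|^2\ =\ \frac\delta c\|g+cv\|^2\ \ge\ 0.$$

This is (11). By (5) and (8), each term in the maximum in (12) is at most $E_k\le(1+\delta)^{-k}E_0$. ∎
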